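\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\dom}{\mathsf{dom}\,}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\subopt}{\mathsf{subopt}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{On Counting the Large Duality Gaps in the Generalized Frank-Wolfe Method Under the Weak Growth Condition}
\author{Claude}
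\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Zhao's theorem~\cite{Zhao_26} on the duality gaps of the generalized Frank-Wolfe method under the $(q,r)$-weak growth condition. One integral bounds the number of iterations whose gap exceeds a given level, and it yields both the primal rate and the duality-gap rate, with equal or better constants. A separate example shows that the hypothesis $r+q>2$ is necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f,\Psi:\bbR^n\to\bbR\cup\{+\infty\}$ be proper closed convex functions. This paper concerns the problem
\begin{equation}\label{eq:P}
P^*:={\inf}_{x\in\bbR^n}\,\{P(x):=f(x)+\Psi(x)\}, \tag{P}
\end{equation}
under two standing assumptions:
\begin{enumerate}[label=(A\arabic*)]
\item The gradient $\nabla f$ exists throughout an open neighborhood of $\dom\Psi$.
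\item The set $S(g):=\arg\min_{y\in\bbR^n}\{\ip{g}{y}+\Psi(y)\}$ is nonempty for every $g\in\bbR^n$.
\end{enumerate}
Given an oracle that returns a point of $S(g)$, one can solve~\eqref{eq:P} by Algorithm~\ref{algo:FW}. This is the method of Frank and Wolfe (FW)~\cite{Frank_56,Jaggi_13} in its composite form~\cite{Bach_15,Nest_18}. The quantity $G_k$ in its stopping test is a duality gap, and it is a computable upper bound on the sub-optimality gap $h_k:=P(x_k)-P^*$. We write $K$ for the last index at which the algorithm takes a step, with $K=\infty$ if it never stops.

\begin{algorithm}[t]
\caption{The Generalized FW Method}\label{algo:FW}
\begin{algorithmic}[1]
\State {\bf Input:} a point $x_0\in\dom\Psi$ and a tolerance $\varepsilon>0$
\For{$k=0,1,2,\ldots$}
\State Set $g_k:=\nabla f(x_k)$, pick $s_k\in S(g_k)$, and set $G_k:=\ip{g_k}{x_k-s_k}+\Psi(x_k)-\Psi(s_k)$
\State {\bf if} $G_k\le\varepsilon$ {\bf then return} $x_k$
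\State Pick $\theta_k\in[0,1]$ and set $x_{k+1}:=x_k+\theta_k(s_k-x_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

Pe\~na~\cite{Pena_23} introduced the $(q,r)$-weak growth condition, an affine-invariant hypothesis that covers settings studied in~\cite{Garber_15,Xu_18,Kerd_21}. He proved that it gives $h_k=O(k^{-1/p})$, where $p:=(1-r)/(q-1)$. Zhao~\cite{Zhao_26} then showed that the stopping test keeps pace with this rate whenever $r+q>2$, that is, whenever $p<1$:
\begin{equation}\label{eq:rate}
G_k^{\rm best}:={\min}_{0\le i\le k}\,G_i=O(k^{-1/p}).
\end{equation}
His proof, which is the only earlier one we know of, starts from the inequalities
\begin{equation}\label{eq:rec}
h_i-h_{i+1}\ge\alpha h_i^pG_i\quad\text{and}\quad G_i\ge h_i>0,
\end{equation}
which hold for some $\alpha>0$ after an initial phase of linear convergence. It then has three stages. A first telescoping sum, as in Borwein, Li and Yao~\cite[Lemma~4.1]{Borwein_14}, gives the rate of $h_k$. A second telescoping sum bounds the gaps in the later half of the run by a power of $h_{\lceil(k+1)/2\rceil}$. Finally, the first estimate is inserted into the second. Splitting a run in this way is a standard device; see, e.g.,~\cite{Jaggi_13} and~\cite[Proposition~2.4]{Zhao_23}.

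We replace the three stages by one observation. By~\eqref{eq:rec}, a step with $G_i\ge\gamma$ crosses an interval $(h_{i+1},h_i]$ on which the function $1/(t^p\max\{t,\gamma\})$ has integral at least $\alpha$. These intervals are disjoint, so for $\gamma>0$ and $p<1$,
\begin{equation}\label{eq:idea}
\alpha\cdot\#\{i:G_i\ge\gamma\}\le\int_0^\infty\frac{\rmd t}{t^p\max\{t,\gamma\}}=\frac{\gamma^{-p}}{p(1-p)}.
\end{equation}
Taking $\gamma$ to be the smallest gap so far gives~\eqref{eq:rate}. The argument does not use the rate of $h_k$, and it does not split the run. In Section~\ref{sec:rate} we use it to prove both Theorem~3.1 (exact line search) and Theorem~3.2 (Armijo's rule) of~\cite{Zhao_26}, including their explicit constants. Section~\ref{sec:example}, which these proofs do not need, addresses the regime $r+q\le2$ left open in~\cite[Remark~3.7]{Zhao_26}: there the duality gaps can decay arbitrarily slowly.

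Counting steps by integrating the reciprocal of the guaranteed progress is an old idea. It appears in Karp, Upfal and Wigderson~\cite{Karp_88} and in the variable drift theorem of Baritompa and Steel, of Mitavskiy, Rowe and Cannings, and of Johannsen (see~\cite[Section~3.2]{Lengler_20}). Each of the two telescoping sums in~\cite{Zhao_26} also comes from an integral, of $t^{-p-1}$ and $t^{-p}$ respectively. Our contribution is to put the unknown level $\gamma$ into the integrand, so that a single comparison suffices.

\section{Preliminaries}\label{sec:prelim}

Write $f^*$ and $\Psi^*$ for the Fenchel conjugates of $f$ and $\Psi$. For $x\in\dom\Psi$ and $u\in\bbR^n$, put
\[
\subopt(x):=P(x)-P^*\quad\text{and}\quad\gap(x,u):=P(x)+f^*(u)+\Psi^*(-u).
\]
Following~\cite{Pena_23}, for $x,s\in\dom\Psi$, $\theta\in[0,1]$ and $x_\theta:=x+\theta(s-x)$, put
\begin{equation}\label{eq:D}
D(x,s,\theta):=\big[f(x_\theta)-f(x)-\theta\ip{\nabla f(x)}{s-x}\big]+\big[\Psi(x_\theta)-(1-\theta)\Psi(x)-\theta\Psi(s)\big].
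\end{equation}
We need three known facts, the second of which is a form of~\cite[Proposition~1]{Pena_23}.

\begin{lemma}\label{lem:basic}
Let $x\in\dom\Psi$, $g:=\nabla f(x)$, $s\in S(g)$ and $G:=\ip{g}{x-s}+\Psi(x)-\Psi(s)$. Then:
\begin{enumerate}[label=(\roman*)]
\item $G=\gap(x,g)\ge\subopt(x)$; in particular, $P^*$ is finite.
\item $P(x)-P(x_\theta)=\theta G-D(x,s,\theta)$ for all $\theta\in[0,1]$.
\item If $G>0$, then $\subopt(x)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The suprema defining $f^*(g)$ and $\Psi^*(-g)$ are attained at $x$ and $s$, so $G=\gap(x,g)$. Moreover, $P(y)\ge f(x)+\ip{g}{y-x}+\Psi(y)\ge P(x)-G$ for every $y$, which proves~(i). Part~(ii) is~\eqref{eq:D} rearranged. In~\eqref{eq:D} the first bracket is $o(\theta)$ and the second is nonpositive. Thus if $G>0$, then~(ii) gives $P(x_\theta)<P(x)$ for small $\theta>0$, which proves~(iii).
\end{proof}

In particular, the iterates of Algorithm~\ref{algo:FW} satisfy $G_k\ge h_k>0$ and $h_{k+1}\ge0$ for $0\le k\le K$.

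\section{Rate Analysis of $\{G_k^{\rm best}\}_{0\le k\le K}$ via Counting}\label{sec:rate}

After recalling the growth hypothesis, we prove the counting lemma behind~\eqref{eq:idea} and apply it to the two step-size rules in turn.

\subsection{The Weak Growth Condition}

\begin{definition}[Pe\~na~\cite{Pena_23}]
Let $q>1$, $r\in[0,1)$ and $M>0$. Problem~\eqref{eq:P} satisfies the {\em $(q,r)$-weak growth condition} with constant $M$ if
\begin{equation}\label{eq:wg}
D(x,s,\theta)\,\subopt(x)^{1-r}\le\frac{M\theta^q}{q}\,\gap(x,\nabla f(x))
\end{equation}
whenever $x\in\dom\Psi$, $s\in S(\nabla f(x))$ and $\theta\in[0,1]$.
\end{definition}

\subsection{A Key Counting Lemma}

\begin{lemma}\label{lem:count}
Let $\alpha,p>0$ and $m\le\ell$. Suppose that real numbers $h_i,G_i$ satisfy~\eqref{eq:rec} for $m\le i<\ell$, and that $h_\ell\ge0$. Then for every $\gamma\ge0$,
\begin{equation}\label{eq:count}
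\alpha\cdot\#\{i:m\le i<\ell,\ G_i\ge\gamma\}\le\int_{h_\ell}^{h_m}\frac{\rmd t}{t^p\max\{t,\gamma\}}.
\end{equation}
\end{lemma}

\begin{proof}
If $G_i\ge\gamma$, then the denominator is at most $h_i^pG_i$ on $(h_{i+1},h_i]$. This interval has length at least $\alpha h_i^pG_i$, so it contributes at least $\alpha$ to the integral. Since $h_i$ decreases with $i$, these intervals are disjoint and lie in $(h_\ell,h_m]$.
\end{proof}

\subsection{Choosing $\theta_k$ via Exact Line Search}

Under exact line search, $\theta_k$ minimizes $P(x_k+\theta(s_k-x_k))$ over $\theta\in[0,1]$.

\begin{theorem}\label{thm:exact}
Suppose that~\eqref{eq:P} satisfies the $(q,r)$-weak growth condition with constant $M$, and that Algorithm~\ref{algo:FW} uses exact line search. Set
\[
a:=1-\frac1q,\qquad H:=M^{\frac1{1-r}},\qquad p:=\frac{1-r}{q-1},\qquad\alpha:=aH^{-p}.
\]
Then for $0\le k\le K$,
\begin{equation}\label{eq:descent}
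h_k-h_{k+1}\ge a\tau_kG_k,\quad\text{where}\quad\tau_k:=\min\{1,(h_k/H)^p\}.
\end{equation}
The number $m$ of indices $0\le k\le K$ with $h_k>H$ is finite, and
\begin{align}
h_k&\le(1-a)^kh_0, &&0\le k\le m,\label{eq:h_lin}\\
G_k&\le a^{-1}(1-a)^kh_0, &&0\le k<m,\label{eq:G_lin}\\
h_k&\le\big(h_m^{-p}+p\alpha(k-m)\big)^{-1/p}, &&m\le k\le K.\label{eq:h_sub}
\end{align}
If moreover $r+q>2$, then for $m\le k\le K$,
\begin{align}
G_m&\le\alpha^{-1}\big((1-a)^mh_0\big)^{1-p},\label{eq:G_m}\\
\min_{m\le i\le k}G_i&\le\big(\alpha p(1-p)(k-m+1)\big)^{-1/p}.\label{eq:G_sub}
\end{align}
\end{theorem}

\begin{proof}
As in~\cite{Pena_23,Zhao_26}, we compare with the step size $\tau_k$. Since $M\tau_k^{q-1}\le h_k^{1-r}$, condition~\eqref{eq:wg} gives $D(x_k,s_k,\tau_k)\le\tau_kG_k/q$. By Lemma~\ref{lem:basic}(ii), the step $\tau_k$ lowers $P$ by at least $a\tau_kG_k$. Exact line search does at least as well, which proves~\eqref{eq:descent}.

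In particular $h_k$ is decreasing. Hence for $k<m$ we have $\tau_k=1$ and
\[
ah_k\le aG_k\le h_k-h_{k+1}\le h_k.
\]
This gives~\eqref{eq:h_lin},~\eqref{eq:G_lin} and $m<\infty$.

Now let $m\le k\le K$. From index $m$ on,~\eqref{eq:descent} is the recursion in~\eqref{eq:rec}, so Lemma~\ref{lem:count} applies. With $\ell=k$ and $\gamma=0$, it reads $\alpha(k-m)\le(h_k^{-p}-h_m^{-p})/p$, which is~\eqref{eq:h_sub}. If $r+q>2$, then $p<1$, and with $\ell=k+1$ and $\gamma=\min_{m\le i\le k}G_i$ it gives
\begin{equation}\label{eq:integral}
\alpha(k-m+1)\le\int_0^\gamma\frac{\rmd t}{\gamma t^p}+\int_\gamma^\infty\frac{\rmd t}{t^{1+p}}=\frac{\gamma^{-p}}{p(1-p)},
\end{equation}
which is~\eqref{eq:G_sub}. Lastly,~\eqref{eq:G_m} follows from $\alpha h_m^pG_m\le h_m$ and~\eqref{eq:h_lin}.
\end{proof}

\begin{remark}[Comparison with~\cite{Zhao_26}]\label{rmk:compare}
Theorem~\ref{thm:exact} contains all the bounds on $\{h_k\}_{0\le k\le K}$ and $\{G_k\}_{0\le k\le K}$ in~\cite[Theorem~3.1]{Zhao_26}. The index $k_0+1$ there is our $m$, and
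\[
1-a=\frac1q,\qquad\Big(\frac{h_k}{H}\Big)^p=\Big(\frac{h_k^{1-r}}{M}\Big)^{\frac1{q-1}},\qquad p\alpha=\frac{1-r}{qM^{\frac1{q-1}}},\qquad(1-p)\alpha=\frac{q+r-2}{qM^{\frac1{q-1}}}.
\]
Thus~\eqref{eq:descent}--\eqref{eq:h_sub} coincide with (3.16) and (3.18)--(3.20) of~\cite{Zhao_26}. The two remaining bounds there, (3.21) and (3.22), have the right-hand sides
\[
\frac{\big((1-a)^mh_0\big)^{1-p}}{\alpha(1-p)}\qquad\text{and}\qquad\frac{p}{1-p}\Big(\frac{2}{\alpha p(k-m)}\Big)^{1/p}\quad(k>m).
\]
The first is our bound~\eqref{eq:G_m} multiplied by $1/(1-p)>1$. The second is our bound~\eqref{eq:G_sub} multiplied by
\[
\Big(2p^p(1-p)^{1-p}\,\frac{k-m+1}{k-m}\Big)^{1/p}.
\]
This factor exceeds $1$, because $(\frac1p)^p(\frac1{1-p})^{1-p}\le2$ by the weighted AM--GM inequality.
\end{remark}

\begin{remark}
Lemma~\ref{lem:count} does not require the large gaps to be consecutive. So when $r+q>2$, at most $\gamma^{-p}/(\alpha p(1-p))$ of all the indices $m\le i\le K$ have $G_i\ge\gamma>0$. Taking $\gamma=\varepsilon$ bounds the number of steps of Algorithm~\ref{algo:FW}:
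\[
K+1\le m+\frac{\varepsilon^{-p}}{\alpha p(1-p)}.
\]
\end{remark}

\subsection{Choosing $\theta_k$ via Armijo's Rule}

Fix $\beta,c\in(0,1)$. Because $P$ is closed and convex, the step sizes $\theta\in[0,1]$ with
\begin{equation}\label{eq:armijo}
P(x_k)-P(x_k+\theta(s_k-x_k))\ge\beta\theta G_k
\end{equation}
form an interval $[0,\bar\theta_k]$. Armijo's rule selects any $\theta_k$ with $c\bar\theta_k\le\theta_k\le\bar\theta_k$.

\begin{theorem}\label{thm:armijo}
Theorem~\ref{thm:exact} remains true with Armijo's rule in place of exact line search, provided that $a$ and $H$ are redefined as
\[
a:=\beta c\qquad\text{and}\qquad H:=\Big(\frac{M}{q(1-\beta)}\Big)^{\frac1{1-r}}.
\]
\end{theorem}

\begin{proof}
Now $M\tau_k^{q-1}\le q(1-\beta)h_k^{1-r}$, so~\eqref{eq:wg} gives $D(x_k,s_k,\tau_k)\le(1-\beta)\tau_kG_k$. By Lemma~\ref{lem:basic}(ii), $\tau_k$ satisfies~\eqref{eq:armijo}. Hence $\theta_k\ge c\tau_k$ and $h_k-h_{k+1}\ge\beta\theta_kG_k\ge a\tau_kG_k$, which is~\eqref{eq:descent}. The rest of the proof of Theorem~\ref{thm:exact} used the step-size rule only through~\eqref{eq:descent}.
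\end{proof}

With these values of $a$ and $H$, the bounds of~\cite[Theorem~3.2]{Zhao_26} are again~\eqref{eq:descent}--\eqref{eq:h_sub} and the two weaker bounds displayed in Remark~\ref{rmk:compare}. So that theorem follows as well.

\section{A Scenario With Arbitrarily Slow Convergence When $r+q\le2$}\label{sec:example}

The first integral in~\eqref{eq:integral} diverges exactly when $r+q\le2$. It was noted in~\cite[Remark~3.4]{Zhao_26} that the recursion~\eqref{eq:rec} alone does not force the gaps to decay in this regime. We show that the weak growth condition itself gives no rate either. Here $\|\cdot\|$ is the Euclidean norm, and we run Algorithm~\ref{algo:FW} without its stopping test.

\begin{proposition}\label{prop:slow}
Let $q>1$ and $r\in[0,1)$ satisfy $r+q\le2$, and let $\delta_k\in(0,1]$ decrease to $0$. There is an instance of~\eqref{eq:P} in $\bbR^2$ satisfying the $(q,r)$-weak growth condition with $M=12\sqrt2$, and a run of Algorithm~\ref{algo:FW} on it with exact line search, such that $G_k^{\rm best}\ge\delta_k/\sqrt2$ for all $k\ge0$.
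\end{proposition}

\begin{proof}
Let $\Psi$ be the indicator function of the unit $\ell_1$-ball $C\subseteq\bbR^2$. We fix the iterates first and choose $f$ afterwards.

{\em The iterates.} Run the method with exact line search on $\|x\|^2/2$ from $x_0=(1/2,1/4)$, always taking $s_k$ to be a vertex of $C$. We claim that no $x_k$ lies on a coordinate axis. If this holds for $x_k$, then both coordinates of $s_k-x_k$ are nonzero, and the line through $x_k$ and $s_k$ misses the origin. Since $\ip{x_k}{s_k}<0$, the line search gives $0<\theta_k<1$. So $x_{k+1}$ is a nonzero vector orthogonal to $s_k-x_k$, and the claim holds for $x_{k+1}$. In particular, $t_k:=\|x_k\|>0$ for all $k$.

{\em The objective.} Let $\nu:=q-1$, so that $0<\nu\le1-r\le1$, and define
\[
\omega(t):=\sup_{k\ge0}\,\delta_k\min\{1,(t/t_k)^\nu\}\quad(t\ge0),\qquad f(x):=\int_0^{\|x\|}\omega(t)\,\rmd t.
\]
Since $\delta_k\to0$, the function $\omega$ is a uniform limit of finite maxima, and hence continuous. It is nondecreasing, with $\omega(0)=0$ and $\omega(t_k)\ge\delta_k$. For $t>0$, we have $0<\omega(t)\le1$, and $\omega(t)/t^\nu$ is nonincreasing. Thus $f$ is convex and continuously differentiable, with $\nabla f(x)=\omega(\|x\|)x/\|x\|$ for $x\ne0$. As $f$ increases strictly with $\|x\|$, the points $x_k,s_k$ also form a run of the method on $f$. Since $f\ge0$, $f^*\ge-f(0)=0$ and $\Psi^*=\|\cdot\|_\infty$, we have
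\begin{equation}\label{eq:lower}
\gap(z,\nabla f(x))\ge\|\nabla f(x)\|_\infty\ge\omega(\|x\|)/\sqrt2,\qquad\forall\,x,z\in C.
\end{equation}
Hence $G_i\ge\delta_i/\sqrt2\ge\delta_k/\sqrt2$ for all $i\le k$.

{\em Weak growth.} Condition~\eqref{eq:wg} is trivial at the minimizer $x=0$. Let $x\in C\setminus\{0\}$ and $y\ne0$, and put $t:=\|x\|\le1$, $u:=\|y\|$ and $\rho:=\|y-x\|/t$. The ratio $\omega(u)/\omega(t)$ lies between $1$ and $(u/t)^\nu$, and $|(u/t)^\nu-1|\le\rho^\nu$. Also $\|y/u-x/t\|\le2\min\{1,\rho\}\le2\rho^\nu$. Therefore
\[
\|\nabla f(y)-\nabla f(x)\|\le|\omega(u)-\omega(t)|+\omega(t)\,\|y/u-x/t\|\le3\,\omega(t)\,t^{-\nu}\|y-x\|^\nu.
\]
For $s\in C$, integrate this bound along the segment from $x$ to $x_\theta$, whose length is at most $2\theta$. This gives $D(x,s,\theta)\le3\,\omega(t)\,t^{-\nu}(2\theta)^q/q$. Moreover, $\subopt(x)^{1-r}=f(x)^{1-r}\le t^{1-r}\le t^\nu$. Multiplying these two bounds, and using $q\le2$ and~\eqref{eq:lower}, we obtain~\eqref{eq:wg} with $M=12\sqrt2$.
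\end{proof}

\begin{remark}
Since $z$ is arbitrary in~\eqref{eq:lower}, the same lower bound holds for the gaps $\min_{0\le i\le k}\gap(x_k,g_i)$ studied in~\cite{Pena_23}.
\end{remark}

\end{document}
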